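# The Exact Minimax Rate of Subspace Constrained, Smooth and Strongly Convex Learning over Time-Varying and Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact subspace diffusion solves subspace constrained multitask problems using a fixed, symmetric combination matrix. We drop both requirements and determine exactly how fast such problems can be solved. Let the local risks be smooth and strongly convex with condition number $\kappa>1$. Let the combination matrices fix the subspace and contract its orthogonal complement by a factor $\lambda\in(0,1)$. With exact gradients, the optimal worst-case error over networks of all sizes decays per communication round by the factor
$$\rho=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1},\qquad \chi=\frac{1+\lambda}{1-\lambda}.$$
We attain this rate with one exchanged vector and at most four local gradient steps per round. No protocol does better, even with unlimited messages and local computation. The lower bound holds separately for time-varying undirected networks and for fixed directed networks. The same rate is exactly optimal for classical consensus optimization with real weights, among span methods whose coefficients are common to all agents.

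## 1. Introduction

A network of $K$ agents is given, in which agent $k$ holds a risk $J_k:\mathbb R^M\to\mathbb R$ and chooses a model $w_k$. Stack the models into $w=\mathrm{col}\{w_k\}$ and write $\mathcal J(w)=\sum_kJ_k(w_k)$. In subspace constrained multitask learning [1, 2, 3], the relation between tasks is described by a linear subspace $\mathcal U\subseteq\mathbb R^{KM}$, and the network seeks
$$w^\star=\arg\min_{w\in\mathcal U}\mathcal J(w).\tag{1}$$
Taking $\mathcal U=\mathbb R^{KM}$ gives non-cooperative learning. Taking $\mathcal U=\{w_1=\dots=w_K\}$ gives consensus optimization. Intermediate choices describe bandlimited or overlapping tasks.

Two things slow down the solution of (1). One is the condition number $\kappa=\delta/\nu$ of the risks, which we take to be $\nu$-strongly convex with $\delta$-Lipschitz gradients. The other is that a round of communication does not project onto $\mathcal U$, but only reduces the distance to $\mathcal U$ by a factor $\lambda$.

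This work determines how the two effects combine when links may be directed and may change at every round. With exact gradients, the minimax convergence factor per round is
$$\rho=\frac{r+\lambda}{1+r\lambda}=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\chi=\frac{1+\lambda}{1-\lambda},\tag{2}$$
for every $\kappa>1$ and $\lambda\in(0,1)$. Equivalently, $\operatorname{artanh}\rho=\operatorname{artanh}r+\operatorname{artanh}\lambda$: on this scale, the difficulty of the risks and that of the network add.

## 2. Problem Formulation and Related Works

### 2.1. Network Model

In round $i$, agent $k$ hears from a set $\mathcal N_{k,i}\ni k$. These sets need not be symmetric or constant in time. The combination matrix $\mathcal A_i$ consists of $M\times M$ blocks, with $[\mathcal A_i]_{k\ell}=0$ for $\ell\notin\mathcal N_{k,i}$. Let $\mathcal P$ be the orthogonal projector onto $\mathcal U$, and let $\Pi=I-\mathcal P$.

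**Assumption 1 (Combination matrices).** We have $\mathcal A_i\mathcal P=\mathcal P\mathcal A_i=\mathcal P$. For some $\lambda\in(0,1)$, conditionally on everything that precedes the $i$-th exchange,
$$\mathbb E\big\{(\mathcal A_i-\mathcal P)^{\mathsf T}(\mathcal A_i-\mathcal P)\,\big|\,\text{past}\big\}\preceq\lambda^2I .$$

For deterministic matrices this says $\|\mathcal A_i-\mathcal P\|\le\lambda$. The mean-square form, in the spirit of [5], also admits random networks.

For lower bounds we use a very permissive notion of algorithm. In a *protocol*, every agent knows $\mathcal U,\nu,\delta$, the entire deterministic sequence of graphs and matrices, and its own risk. It may send arbitrary messages along the current links, compute without limit, and use shared randomness. We measure the size of an instance by
$$R^2=\|w^\star\|^2+\frac{1}{\nu\delta}\|\nabla\mathcal J(w^\star)\|^2 .$$
The minimax error $\varepsilon_n$ of a class of networks is the infimum of the numbers $\varepsilon$ for which some $n$-round protocol, with stacked output $\widehat w$, guarantees $\mathbb E\|\widehat w-w^\star\|^2\le\varepsilon R^2$. The guarantee must hold for all networks in the class, all $K,M,\mathcal U$, and all risks with constants $\nu,\delta$.

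### 2.2. Algorithms for Fixed Symmetric Networks

The strategies of [2, 3] replace $\mathcal P$ in projected gradient descent by a sparse matrix, which introduces a bias. Wadehra, Nassif and Vlaski [1] remove it by extending exact diffusion [4], and allow $E$ local updates per exchange. Their derivation uses the square root of $I-\mathcal A$ for a fixed symmetric $\mathcal A$, and their analysis concerns the steady state for $E=1$.

For fixed symmetric matrices, the optimal number of rounds among first-order methods has order $\sqrt{\kappa\chi}\log(1/\epsilon)$, for consensus [6] and for affine constraints [7]. The works [8, 9] synthesize algorithms by Nevanlinna–Pick interpolation. In particular, [9] reaches the gradient descent rate $(\kappa-1)/(\kappa+1)$ when the constraint matrix is sufficiently well conditioned.

### 2.3. Algorithms for Time-Varying Networks

For consensus over time-varying networks, gradient tracking converges linearly [10]. Sundararajan, Van Scoy and Lessard [11] optimize a worst-case certificate over a family of methods, and obtain rates no better than that of gradient descent. Exact rates of particular tracking methods are studied in [12].

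The closest result is due to Kovalev, Gasanov, Gasnikov and Richtárik [13]; see also [14]. They show that the optimal complexity for consensus has order $\chi\sqrt\kappa\log(1/\epsilon)$. This determines the logarithm of the optimal rate up to a constant factor, and the lower bound concerns first-order span methods. For a single agent, by contrast, the exact first-order rate is known to be $1-1/\sqrt\kappa$ [15, 16].

The contributions of the present work are as follows.

- We give an algorithm for (1) with rate (2) under Assumption 1. It exchanges one vector per round and needs $E=\lceil4/\min\{\kappa,\chi^2\}\rceil\le4$ local updates. Under unbiased gradient noise of bounded variance, it keeps this rate down to a noise floor (Theorem 1).
- We show that no protocol has a better worst-case rate, on either time-varying undirected or fixed directed networks (Theorem 2).
- For $\kappa\ge4$, we find the exact rate of deterministic methods with one gradient per round. It follows that additional local updates improve the minimax rate if and only if $\lambda<(\sqrt\kappa-1)/(3\sqrt\kappa-1)$ (Corollary 2).
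- We embed every deterministic subspace constrained problem into a consensus problem with real weights and the same $\kappa,\lambda$. Hence (2) is also exact for consensus, among span methods with common coefficients (Theorem 3 and Corollary 3).

## 3. Algorithm Development

We work with the scaled gradient step
$$G(w)=\frac{(\delta+\nu)w-2\nabla\mathcal J(w)}{\delta-\nu},$$
which is nonexpansive and is computed locally. Since $\nabla\mathcal J(w^\star)\perp\mathcal U$,
$$\mathcal PG(w^\star)=c\,w^\star,\qquad c=\frac{\kappa+1}{\kappa-1}=\frac{1+r^2}{2r}.\tag{3}$$

Each round has a local step and a network step. The local step produces a pair $(x_i,g_i)$ that plays the role of $(x,G(x))$. The network step is linear and must not amplify errors when round $i$ is weighted by $\rho^{-2i}$. Treating the design as a search for such a linear system follows [8, 9], where the pole at $\rho^2$ in (8) also appears. Here the system has to work for arbitrary non-commuting matrices $\mathcal A_i$, so we verify it by an energy identity rather than by diagonalization.

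Define
$$\alpha=\frac{\lambda-r}{1-\lambda r},\qquad h=\frac{2|\alpha|}{1+|\alpha|},\qquad\vartheta=\rho^{2/E},\qquad\theta_e=\frac{(1-\vartheta)\vartheta^{E-e}}{1-\rho^2}\quad(1\le e\le E).$$
The weights $\theta_e$ are positive and sum to one. Let $\varsigma=1$ if $\alpha\ge0$ and $\varsigma=-1$ otherwise. Put $T(\psi)=\frac12(\psi+\varsigma G(\psi))$, whose blocks are
$$T_k(\psi)=\frac{\delta\psi-\nabla J_k(\psi)}{\delta-\nu}\ \text{ if }\alpha\ge0,\qquad T_k(\psi)=\frac{\nabla J_k(\psi)-\nu\psi}{\delta-\nu}\ \text{ if }\alpha<0.$$
We write $\widehat T$ for the same map computed from a gradient estimate. The algorithm is stated in stacked form, and every line except (11) is carried out separately by each agent.

---

**Algorithm 1 (Accelerated subspace diffusion).** Start from $w_0=y_0=u_0=\psi_{0,E}=0$. For $i\ge1$:

*Local updates.* Set $\psi_{i,0}=\psi_{i-1,E}$ and compute
$$v_i=\frac{w_{i-1}-ry_{i-1}+\lambda u_{i-1}}{(1-\lambda r)(1+|\alpha|)},\tag{4}$$
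$$\psi_{i,e}=v_i+h\big(\psi_{i,e-1}-\widehat T(\psi_{i,e-1})\big),\qquad e=1,\dots,E,\tag{5}$$
$$a_i=\sum_{e=1}^E\theta_e\widehat T(\psi_{i,e}),\qquad b_i=\frac{v_i-a_i}{1-h},\tag{6}$$
$$x_i=a_i+b_i,\qquad g_i=\varsigma(a_i-b_i).\tag{7}$$

*Correction.*
$$y_i=\rho^2y_{i-1}+(1-\rho^2)g_i,\tag{8}$$
$$u_i=\lambda\rho\,u_{i-1}+(1-\lambda\rho)(g_i-rx_i),\tag{9}$$
$$\phi_i=w_{i-1}+r(y_i-y_{i-1})+r(u_i-u_{i-1}).\tag{10}$$

*Exchange.*
$$w_i=\mathcal A_i\phi_i.\tag{11}$$

---

Step (5) is a gradient step of size $1/(1+|\alpha|)$ on the local surrogate whose gradient is $\psi+\alpha G(\psi)-(1+|\alpha|)v_i$. In round $i$, one fresh gradient estimate is drawn at each of $\psi_{i,0},\dots,\psi_{i,E}$, and it is shared between (5) and (6). With exact gradients, the value at $\psi_{i,0}$ is known from the previous round, so $n$ rounds cost $nE+1$ gradients per agent.

## 4. Convergence Analysis

Let $\beta=(1+\lambda r)/(1-\lambda r)$. The following identities are direct consequences of the definitions:
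$$\rho-\lambda=r(1-\lambda\rho),\qquad\rho-r=\lambda(1-r\rho),\qquad(\rho-\lambda)(1-r\rho)=r(1-\rho^2),\tag{12}$$
$$\beta(1-\lambda\rho)=\frac{1-\lambda^2}{1-\lambda r},\qquad1-\alpha^2=\beta^2(1-\rho^2),\qquad\frac{1-\alpha}{\beta(1-\rho)}=\sqrt\kappa.\tag{13}$$
By (6)–(7), $x_i+\alpha g_i=(1+|\alpha|)v_i$. Therefore
$$(1-\lambda r)(x_i+\alpha g_i)=w_{i-1}-ry_{i-1}+\lambda u_{i-1}.\tag{14}$$

With exact gradients, and for any admissible $\mathcal A_i$, the algorithm has the fixed point
$$w=\phi=x=\psi=w^\star,\qquad g=y=G(w^\star),\qquad u=G(w^\star)-rw^\star,$$
with $a=T(w^\star)$, $b=w^\star-T(w^\star)$ and $v=a+(1-h)b$. A tilde denotes the deviation of a variable from this fixed point. The deviations satisfy the linear relations (7)–(11) and (14). We treat their components in $\mathcal U$ and $\mathcal U^\perp$ separately.

### 4.1. Stability

**Assumption 2 (Risks).** Each $J_k$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient, where $0<\nu<\delta$.

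**Assumption 3 (Gradient noise).** Each estimate of the stacked gradient has an error $s$ with $\mathbb E\{s\mid\text{past}\}=0$ and $\mathbb E\{\|s\|^2\mid\text{past}\}\le\sigma^2$. Exact gradients correspond to $\sigma=0$.

Under these assumptions all iterates are square integrable, by induction. Define
$$V_i=\|\mathcal P\tilde u_i\|^2+\|\Pi\tilde y_i\|^2+\frac{\|\Pi\tilde w_i\|^2+\|\Pi(\tilde y_i-\tilde u_i)\|^2}{2\lambda r}.$$

**Lemma 1 (Network step).** Under Assumptions 1–3,
$$\mathbb EV_i-\rho^2\,\mathbb EV_{i-1}\le(1-\rho^2)\,\mathbb E\big(\|\tilde g_i\|^2-\|\tilde x_i\|^2\big).$$

*Proof.* **Component in $\mathcal U$.** Since $\mathcal P\mathcal A_i=\mathcal P$, relations (10)–(11) conserve $\mathcal P(w_i-ry_i-ru_i)$. This vector is zero initially, and by (3) it is zero at the fixed point. Hence
$$\mathcal P\tilde w_i=r\,\mathcal P(\tilde y_i+\tilde u_i).\tag{15}$$
Substituting into (14) gives
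$$\mathcal P(\tilde x_i+\alpha\tilde g_i)=\rho\beta\,\mathcal P\tilde u_{i-1}.\tag{16}$$
Multiplying (9) by $\beta$ and using (13) and (16), we get
$$\beta\mathcal P\tilde u_i=\lambda\mathcal P(\tilde x_i+\alpha\tilde g_i)+\frac{1-\lambda^2}{1-\lambda r}\mathcal P(\tilde g_i-r\tilde x_i)=\mathcal P(\tilde g_i+\alpha\tilde x_i).\tag{17}$$
Subtract the squared norm of (16) from that of (17). By (13),
$$\|\mathcal P\tilde u_i\|^2-\rho^2\|\mathcal P\tilde u_{i-1}\|^2=(1-\rho^2)\big(\|\mathcal P\tilde g_i\|^2-\|\mathcal P\tilde x_i\|^2\big).\tag{18}$$

**Component in $\mathcal U^\perp$.** In this part, plain letters denote deviations at time $i$ projected by $\Pi$, and primes denote time $i-1$. Put $z=y-u$ and $d=y'-g$. Then (14), (8) and (9) read
$$w'=(1-\lambda r)x+(r-\lambda)d+\lambda z',\qquad y=g+\rho^2d,\qquad u=g+\lambda\rho(d-z')-(\rho-\lambda)x .$$
With $t=(\rho-\lambda)(x+\rho d)$, the last two relations give
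$$z=\lambda\rho z'+t.\tag{19}$$
Relation (10) reads $\phi=w'-2r(1-\rho^2)d-r(z-z')$. Inserting the expressions for $w'$ and $z$, and using (12), yields
$$\phi=\rho z'+(1-r\rho)(x-\rho d),\qquad\text{and hence}\qquad\rho w'=\lambda\phi+t.\tag{20}$$
Subtract the squared norm of $\rho w'$ from that of $z$. The terms $\|t\|^2$ cancel, and
$$\|z\|^2+\lambda^2\|\phi\|^2-\rho^2\|w'\|^2-\lambda^2\rho^2\|z'\|^2=2\lambda\langle t,\rho z'-\phi\rangle=2\lambda r(1-\rho^2)\big(\rho^2\|d\|^2-\|x\|^2\big).$$
Since $y$ is a convex combination of $y'$ and $g$,
$$\|y\|^2-\rho^2\|y'\|^2=(1-\rho^2)\big(\|g\|^2-\rho^2\|d\|^2\big).$$
Dividing the first identity by $2\lambda r$ and adding the second eliminates $d$:
$$\|y\|^2+\frac{\lambda^2\|\phi\|^2+\|z\|^2}{2\lambda r}-\rho^2\Big(\|y'\|^2+\frac{\|w'\|^2+\lambda^2\|z'\|^2}{2\lambda r}\Big)=(1-\rho^2)\big(\|g\|^2-\|x\|^2\big).\tag{21}$$
Finally, $w=(\mathcal A_i-\mathcal P)\phi$, so Assumption 1 gives $\mathbb E\|w\|^2\le\lambda^2\mathbb E\|\phi\|^2$. Use this and $\lambda^2\|z'\|^2\le\|z'\|^2$ in (21), and add (18). ∎

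If $g_i$ were equal to $G(x_i)$, the right-hand side in Lemma 1 would be nonpositive. In general this would require solving the local surrogate exactly. The next lemma shows that a few gradient steps suffice, with no loss in the rate. Its key inequality (24) is the weighted off-by-one inequality of [18], which we apply to the steps within a round.

The map $T$ is the gradient of a convex function $F$ and is $1$-Lipschitz. Define
$$p(\psi)=T(\psi)-T(w^\star),\qquad q(\psi)=\psi-w^\star-p(\psi),$$
$$D(\psi)=F(\psi)-F(w^\star)-\langle T(w^\star),\psi-w^\star\rangle-\tfrac12\|p(\psi)\|^2 .$$
The standard inequality $F(\psi')\ge F(\psi)+\langle T(\psi),\psi'-\psi\rangle+\frac12\|T(\psi')-T(\psi)\|^2$ [19, Theorem 2.1.5] rearranges to
$$D(\psi')\ge D(\psi)+\langle p(\psi),q(\psi')-q(\psi)\rangle.\tag{22}$$
Setting one of the two arguments equal to $w^\star$ gives
$$0\le D(\psi)\le\langle p(\psi),q(\psi)\rangle\le\tfrac14\|\psi-w^\star\|^2.\tag{23}$$

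**Lemma 2 (Local updates).** Suppose that Assumptions 1–3 hold and $h\le\rho^{2/E}$. Put $D_i=D(\psi_{i,E})$ and
$$\omega=\frac{4(1-\vartheta)}{1-h}\le4,\qquad\eta^2=\frac{8\sigma^2}{(1-h)(\delta-\nu)^2}.$$
Then
$$(1-\rho^2)\,\mathbb E\big(\|\tilde x_i\|^2-\|\tilde g_i\|^2\big)\ge\omega\big(\mathbb ED_i-\rho^2\,\mathbb ED_{i-1}\big)-(1-\rho^2)\eta^2 .$$

*Proof.* Omit the index $i$. Write $p_e=p(\psi_e)$, $q_e=q(\psi_e)$ and $n_e=\widehat T(\psi_e)-T(\psi_e)$. By (22) and (23),
$$\langle p_e,q_e-hq_{e-1}\rangle=(1-h)\langle p_e,q_e\rangle+h\langle p_e,q_e-q_{e-1}\rangle\ge D(\psi_e)-hD(\psi_{e-1}).\tag{24}$$
Since $D\ge0$, we may replace $h$ by $\vartheta$ on the right.

We have $\tilde a=\sum_e\theta_e(p_e+n_e)$. By (5), also $\tilde v=p_e+q_e-h(q_{e-1}-n_{e-1})$ for every $e$. Convexity of the squared norm gives
$$(1-h)\langle\tilde a,\tilde b\rangle=\langle\tilde a,\tilde v\rangle-\|\tilde a\|^2\ge\sum_{e=1}^E\theta_e\big\langle p_e+n_e,\ q_e-hq_{e-1}-n_e+hn_{e-1}\big\rangle .$$
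Terms linear in $n_e$ have zero mean. The $e$-th inner product therefore has expectation
$$\mathbb E\langle p_e,q_e-hq_{e-1}\rangle-\mathbb E\|n_e\|^2+h\,\mathbb E\langle p_e,n_{e-1}\rangle .$$
The point $\psi_e+hn_{e-1}$ is determined before $n_{e-1}$ is drawn, and $p$ is $1$-Lipschitz. Hence
$$\mathbb E\langle p_e,n_{e-1}\rangle=\mathbb E\langle p(\psi_e)-p(\psi_e+hn_{e-1}),n_{e-1}\rangle\ge-h\,\mathbb E\|n_{e-1}\|^2 .$$
The two noise terms together are thus at least $-2\sigma^2/(\delta-\nu)^2$. With the weights $\theta_e$, the bounds (24) telescope:
$$(1-h)\,\mathbb E\langle\tilde a,\tilde b\rangle\ge\frac{1-\vartheta}{1-\rho^2}\,\mathbb E\big(D(\psi_E)-\rho^2D(\psi_0)\big)-\frac{2\sigma^2}{(\delta-\nu)^2}.$$
It remains to note that $\|\tilde x\|^2-\|\tilde g\|^2=4\langle\tilde a,\tilde b\rangle$. ∎

### 4.2. Performance

**Theorem 1 (Rate of Algorithm 1).** Suppose that Assumptions 1–3 hold and $h\le\rho^{2/E}$. The latter condition is satisfied whenever $E\min\{\kappa,\chi^2\}\ge4$, and in particular for $E=4$. Then, for all $n\ge0$,
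$$\mathbb E\|w_n-w^\star\|^2\le(\kappa+2)\Big(\frac{\kappa+1}{\kappa-1}\,\rho^nR+\eta\Big)^2 .$$

*Proof.* **The condition on $E$.** Put $\tau=1/(\chi\sqrt\kappa)$. Since $(1-\alpha)/(1+\alpha)=\sqrt\kappa/\chi$,
$$1-h=\tau\min\{\kappa,\chi^2\},\qquad\rho=\frac{1-\tau}{1+\tau}\ge(1-\tau)^2.\tag{25}$$
For $E\le4$, Bernoulli's inequality gives $\rho^{2/E}\ge(1-\tau)^{4/E}\ge1-4\tau/E$. This is at least $h$ when $E\min\{\kappa,\chi^2\}\ge4$. For $E>4$, use that $\rho^{2/E}$ increases with $E$.

**Decay of the energy.** Lemmas 1 and 2 give
$$\mathbb E(V_i+\omega D_i)\le\rho^2\,\mathbb E(V_{i-1}+\omega D_{i-1})+(1-\rho^2)\eta^2 .$$
Let $\gamma=c-r=2\sqrt\kappa/(\kappa-1)$. Initially,
$$\mathcal P\tilde u_0=-\gamma w^\star,\qquad\Pi\tilde y_0=\frac{2\nabla\mathcal J(w^\star)}{\delta-\nu},\qquad\Pi\tilde w_0=\Pi(\tilde y_0-\tilde u_0)=0 .$$
Thus $V_0=\gamma^2R^2$. By (23), $\omega D_0\le R^2$. Since $\gamma^2+1=c^2$, we conclude that
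$$(\mathbb EV_i)^{1/2}\le Z_i,\qquad Z_i=c\rho^iR+\eta.\tag{26}$$
In particular, $\mathbb E\|\Pi\tilde w_n\|^2\le2Z_n^2$.

**The error in $\mathcal U$.** Write $\|\cdot\|_{L^2}$ for the root-mean-square norm. Solving (16)–(17) for $\mathcal P\tilde g_i$ gives
$$(1-\rho^2)\mathcal P\tilde g_i=\beta^{-1}\mathcal P(\tilde u_i-\alpha\rho\tilde u_{i-1}).$$
By (8), the vector $\xi_i=\mathcal P(\tilde y_i-\tilde u_i/\beta)$ then obeys
$$\xi_i=\rho^2\xi_{i-1}+\frac{\rho(\rho-\alpha)}{\beta}\mathcal P\tilde u_{i-1},\qquad\|\xi_0\|=(c-\gamma/\beta)\|w^\star\|\le cR .$$
Note that $\rho>\alpha$ and $\sum_{i=1}^n\rho^{2(n-i)+1}Z_{i-1}\le Z_n/(1-\rho)$. Unrolling the recursion and using (26) and (13),
$$\|\mathcal P\tilde y_n\|_{L^2}\le\Big(1+\frac1\beta+\frac{\rho-\alpha}{\beta(1-\rho)}\Big)Z_n=(1+\sqrt\kappa)Z_n .$$
By (15), $\|\mathcal P\tilde w_n\|_{L^2}\le r(\sqrt\kappa+2)Z_n\le\sqrt\kappa\,Z_n$. Adding the two orthogonal components proves the theorem. ∎

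## 5. Optimality

### 5.1. A Lower Bound for All Protocols

The influence of local data on the solution of a constrained problem is known to decay exponentially with distance [20, 21]. We construct a subspace in which it decays at exactly the rate $\rho$, together with admissible networks that carry information forward by only one agent per round.

**Theorem 2 (Lower bound).** Fix $0<\nu<\delta$ and $\lambda\in(0,1)$. For every $n\ge1$ there are a subspace, with $M=2$ and $K=n+O_{\kappa,\lambda}(1)$, and two quadratic instances satisfying Assumption 2, with the following property. There are two deterministic networks satisfying Assumption 1,

(a) one fixed and directed, and

(b) one time-varying and undirected, with symmetric matrices,

such that on either network, every $n$-round protocol has
$$\mathbb E\|\widehat w-w^\star\|^2\ge\tfrac14\rho^{2n+2}R^2>0$$
on at least one of the two instances.

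*Proof.* **The subspace.** Index the agents by $0,\dots,N$, where $N>n$, and write $w_k=(w_k^{(1)},w_k^{(2)})$. Let $\mathcal U=\ker C$, where $C$ has the $N$ rows
$$(Cw)_1=\frac{\chi w_1^{(1)}+w_1^{(2)}-\sqrt{2\chi}\,w_0^{(1)}}{\chi+1},$$
$$(Cw)_j=\frac{\chi\big(w_j^{(1)}-w_{j-1}^{(1)}\big)+w_j^{(2)}+w_{j-1}^{(2)}}{\chi+1}\qquad(2\le j\le N).$$
Row $j$ involves only agents $j-1$ and $j$. The matrix $CC^{\mathsf T}$ is tridiagonal, with diagonal $(1,1+\lambda^2,\dots,1+\lambda^2)$ and off-diagonal entries $-\lambda$. Hence
$$CC^{\mathsf T}=LL^{\mathsf T},\qquad L=I-\lambda S,$$
where $S$ has ones just below the diagonal and zeros elsewhere. The columns of $Q=C^{\mathsf T}L^{-\mathsf T}$ form an orthonormal basis of $\mathcal U^\perp$, and $C=LQ^{\mathsf T}$.

**Network (a).** Take
$$\mathcal A=I-C^{\mathsf T}L^{-\mathsf T}C=I-QLQ^{\mathsf T}=\mathcal P+\lambda QSQ^{\mathsf T}.\tag{27}$$
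This matrix satisfies Assumption 1. Since $L^{-\mathsf T}$ is upper triangular, $[\mathcal A]_{k\ell}=0$ for $\ell<k-1$. We may therefore take $\mathcal N_k=\{\ell:\ell\ge k-1\}$.

**Network (b).** In round $i\le n$, let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the spans of rows $1,\dots,i$ and rows $i+1,\dots,N$ of $C$, respectively. Take $\mathcal A_i=I-\Pi_1-\Pi_2$. This matrix is symmetric and fixes $\mathcal U$. It is supported on the graph formed by the two cliques $\{0,\dots,i\}$ and $\{i,\dots,N\}$.

To bound its norm, let $z,z'\in\mathbb R^N$ be supported on $j\le i$ and $j>i$, respectively, and put $z'_{N+1}=0$. Then
$$\|C^{\mathsf T}z\|=\|L^{\mathsf T}z\|\ge|z_i|,\qquad\|C^{\mathsf T}z'\|^2=\sum_{j=i+1}^{N+1}(z'_j-\lambda z'_{j-1})^2\ge(z'_{i+1})^2,$$
while $\langle C^{\mathsf T}z,C^{\mathsf T}z'\rangle=-\lambda z_iz'_{i+1}$. Orthonormal bases $Q_1,Q_2$ of the two spans therefore satisfy $\|Q_1^{\mathsf T}Q_2\|\le\lambda$. The Gram matrix of $[Q_1\ Q_2]$ then has its spectrum in $[1-\lambda,1+\lambda]$. Its eigenvalues are those of $\Pi_1+\Pi_2$ on $\mathcal U^\perp$, so $\|\mathcal A_i-\mathcal P\|\le\lambda$.

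In both networks, an agent $k>i$ hears from no agent $\ell<i$ in round $i$. By induction, the outputs of agents $k>n$ after $n$ rounds do not depend on $J_0$.

**The risks.** Let $H=\operatorname{diag}(\nu,\delta)$ and $\mathcal H=I\otimes H$. Define $w^\circ$ and $m\in\mathbb R^N$ by
$$w_0^\circ=\Big(\frac{\chi-1/\sqrt\kappa}{\sqrt{2\chi}},\,0\Big),\qquad w_k^\circ=\rho^k\Big(1,\frac1{\sqrt\kappa}\Big)\quad(k\ge1),\qquad m_j=\frac{(\chi+1)\nu\sqrt\kappa}{1+\rho}\,\rho^j .$$
The identity $\chi(1-\rho)=(1+\rho)/\sqrt\kappa$ shows that $Cw^\circ=0$ and that
$$(C^{\mathsf T}m)_k=\rho^k(\nu,\nu\sqrt\kappa)=Hw_k^\circ\qquad(1\le k<N).$$
Thus $f=\mathcal Hw^\circ-C^{\mathsf T}m$ is supported on agents $0$ and $N$, with $\|f_N\|=\nu\,O(\rho^N)$. Here and below, implied constants depend only on $\kappa$ and $\lambda$. The vector $w^\circ$ minimizes $\frac12w^{\mathsf T}\mathcal Hw-f^{\mathsf T}w$ over $\mathcal U$, because the gradient there is $C^{\mathsf T}m\in\mathcal U^\perp$.

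The two instances are
$$\mathcal J^\pm(w)=\tfrac12w^{\mathsf T}\mathcal Hw\mp f_0^{\mathsf T}w_0 .$$
They differ only at agent $0$. Their solutions are $\pm w^\star$, and they have the same $R$. Strong convexity gives $\|w^\star-w^\circ\|\le\|f_N\|/\nu=O(\rho^N)$. Consequently $\|\nabla\mathcal J^+(w^\star)-C^{\mathsf T}m\|=\nu\,O(\rho^N)$.

**The error.** Put $\Theta=(1+1/\kappa)/(1-\rho^2)$. Since $1-\rho^2\le4/(\chi\sqrt\kappa)$, we have $\Theta\ge\chi/2$. For $k\ge1$,
$$\frac{\|Hw_k^\circ\|^2}{\nu\delta}=\|w_k^\circ\|^2=\Big(1+\frac1\kappa\Big)\rho^{2k}.$$
At agent $0$,
$$\|w_0^\circ\|^2\le\frac\chi2,\qquad\frac{\|(C^{\mathsf T}m)_0\|^2}{\nu\delta}=\frac{2\chi\rho^2}{(1+\rho)^2}\le\frac\chi2 .$$
It follows that
$$R\le\sqrt{(2+2\rho^2)\Theta}+O(\rho^N),\qquad\Big(\sum_{k>n}\|w_k^\star\|^2\Big)^{1/2}\ge\rho^{n+1}\sqrt\Theta-O(\rho^N).$$
Since $2+2\rho^2<4$, once $N-n$ exceeds a constant we have
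$$\sum_{k>n}\|w_k^\star\|^2\ge\tfrac14\rho^{2n+2}R^2>0.\tag{28}$$
For $k>n$, the output $\widehat w_k$ has the same law under both instances. Moreover,
$$\tfrac12\|\widehat w_k-w_k^\star\|^2+\tfrac12\|\widehat w_k+w_k^\star\|^2\ge\|w_k^\star\|^2 .$$
Summing over $k>n$ and using (28) completes the proof. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1 (Exact minimax rate).** Consider the deterministic networks satisfying Assumption 1, or only the fixed directed ones among them, or only the time-varying symmetric ones. In each case, for $n\ge1$,
$$\tfrac14\rho^{2n+2}\le\varepsilon_n\le(\kappa+2)\Big(\frac{\kappa+1}{\kappa-1}\Big)^2\rho^{2n}.$$
Hence the minimax number of rounds needed for root-mean-square error $\epsilon R$ is $\ln(1/\epsilon)/\ln(1/\rho)+O_{\kappa,\lambda}(1)$.

In (27), $\mathcal A-\mathcal P$ is nilpotent. Without symmetry, its spectral radius alone therefore gives no uniform guarantee.

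Theorem 2 also separates multitask learning from consensus. With deterministic scalar consensus weights, every entry of a product of $n$ weight matrices is at least $1/K-\lambda^n$. Once $n>\ln K/\ln(1/\lambda)$, a protocol can deliver every risk to every agent and solve the problem exactly, whatever $\kappa$ is. In Theorem 2, the rate $\rho$ persists for $K-O_{\kappa,\lambda}(1)$ rounds.

### 5.2. The Value of Local Updates

We can now decide when the local updates proposed in [1] improve the worst-case rate.

**Corollary 2 (One gradient per round).** Let $\kappa\ge4$. Consider deterministic protocols in which each agent accesses its risk through one exact first-order query per round, plus one initial query. Over any of the network classes in Corollary 1, their minimax rate $\lim_n\varepsilon_n^{1/(2n)}$ equals
$$\max\Big\{\rho,\ 1-\frac1{\sqrt\kappa}\Big\}.$$
Further local updates therefore improve the minimax rate if and only if $\lambda<\lambda_0=(\sqrt\kappa-1)/(3\sqrt\kappa-1)$.

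*Proof.* By (25), the condition $h\le\rho^2$ is equivalent to $(1+\tau)\min\{\sqrt\kappa,\chi\}\ge2$. For $\kappa\ge4$, it holds as soon as $\chi\ge2-1/\sqrt\kappa$, that is, $\lambda\ge\lambda_0$. At $\lambda=\lambda_0$ we have $\rho=1-1/\sqrt\kappa$, and $\rho$ increases with $\lambda$. Running Algorithm 1 with $E=1$ and parameter $\max\{\lambda,\lambda_0\}$ gives the upper bound.

Theorem 2 gives the lower bound $\rho$. For the other term, take $K=1$, $\mathcal U=\mathbb R^M$ and $\mathcal A_i=I$, so that $R=\|w^\star\|$. Drori and Taylor [16, Corollary 3] show that every deterministic method using $m$ first-order queries has worst-case distance to the minimizer at least $\kappa^{-1/4}(1-1/\sqrt\kappa)^m$. The worst case is over $\nu$-strongly convex, $\delta$-smooth functions on $\mathbb R^{2m+1}$ with $\|w^\star\|\le1$. Apply this with $m=n+1$. ∎

### 5.3. Consensus Optimization

Consensus is a special case of (1). The next theorem gives a converse: every instance of (1) appears as an invariant subspace of a consensus instance. Replacing scalar weights by general symmetric operators was used as a relaxation for worst-case analysis in [22]. Here the operators are realized exactly, at the price of a larger network.

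**Theorem 3 (Embedding into consensus).** Take an instance of (1) with $\mathcal U\ne\mathbb R^{KM}$ that satisfies Assumptions 1–2 with deterministic $\mathcal A_i$. There is a consensus problem on a finite set $\Gamma$ of agents, with aggregate risk $\mathcal J'$ and the same $\nu,\delta$, that has the following properties.

1. Its real weight matrices $B_i$ have unit row and column sums, satisfy $\|B_i-\mathbf 1\mathbf 1^{\mathsf T}/|\Gamma|\|\le\lambda$, and are symmetric whenever $\mathcal A_i$ is.
2. There is a linear map $\mathcal I$ with $\|\mathcal Iw\|^2=|\Gamma|\,\|w\|^2$ such that $\mathcal Iw^\star$ is the consensus solution and
$$\nabla\mathcal J'(\mathcal Iw)=\mathcal I\,\nabla\mathcal J(w),\qquad(B_i\otimes I)\,\mathcal I=\mathcal I\mathcal A_i.\tag{29}$$

For the matrix (27), the weights can be chosen nonnegative.

*Proof.* Let the $N$ columns of $Q$ be an orthonormal basis of $\mathcal U^\perp$. Let $\Gamma$ be the group of $N\times N$ signed permutation matrices. For uniformly distributed $O\in\Gamma$, the entries of $O$ have mean zero, have variance $1/N$, and are uncorrelated.

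The matrix $\bar O=\mathcal P+QOQ^{\mathsf T}$ is orthogonal, and its average over $\Gamma$ is $\mathcal P$. Give agent $O$ the risk $x\mapsto\mathcal J(\bar O^{\mathsf T}x)$ on $\mathbb R^{KM}$, and set $(\mathcal Iw)_O=\bar Ow$. The gradient of this risk at $\bar Ow$ is $\bar O\nabla\mathcal J(w)$, which is the first identity in (29). Every block of $\mathcal Iw^\star$ equals $w^\star$, and the average gradient there is $\mathcal P\nabla\mathcal J(w^\star)=0$. So $\mathcal Iw^\star$ is the consensus solution.

Let $Y=Q^{\mathsf T}\mathcal A_iQ$, so that $\|Y\|\le\lambda$. Using the Frobenius inner product, define
$$[B_i]_{O,O'}=\frac{1+N\langle OY,O'\rangle}{|\Gamma|}.$$
Rows and columns sum to one, and $B_i$ is symmetric if $Y$ is. The moment identities give $\sum_{O'}[B_i]_{O,O'}O'=OY$. Hence $\sum_{O'}[B_i]_{O,O'}\bar O'=\bar O\mathcal A_i$, which is the second identity in (29).

The matrix $\Omega$ with rows $\sqrt{N/|\Gamma|}\,\operatorname{vec}(O)^{\mathsf T}$ has orthonormal columns, and
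$$B_i-\mathbf 1\mathbf 1^{\mathsf T}/|\Gamma|=\Omega(Y\otimes I_N)\Omega^{\mathsf T}.$$
This proves the norm bound.

For (27) we have $Y=\lambda S=\frac\lambda2(S_++S_-)$, where $S_\pm=S\pm e_1e_N^{\mathsf T}\in\Gamma$. In this case use instead
$$[B]_{O,O'}=\frac{1-\lambda}{|\Gamma|}+\frac\lambda2\big(\mathbb 1\{O'=OS_+\}+\mathbb 1\{O'=OS_-\}\big).$$
This matrix is nonnegative and doubly stochastic, and again $\sum_{O'}[B]_{O,O'}O'=OY$. On the orthogonal complement of $\mathbf 1$, it acts as $\lambda$ times an average of two permutations, so the norm bound holds. ∎

Call a consensus algorithm a *span method with common coefficients* if it builds its stacked vectors from $0$ as follows. Between exchanges, it may form linear combinations of available vectors and apply the stacked gradient to them, any number of times. In round $i$, it may multiply any of the available vectors once by $B_i\otimes I$. When started at zero, exact diffusion, gradient tracking, the methods of [11, 13] and Algorithm 1 are all of this type.

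**Corollary 3 (Exact rate for consensus).** Among span methods with common coefficients and exact gradients, the minimax rate of consensus optimization under Assumptions 1–2 equals $\rho$. This holds over time-varying symmetric real weight matrices, and also over fixed nonnegative doubly stochastic matrices.

*Proof.* Theorem 1 gives the upper bound. For the lower bound, embed the instance $\mathcal J^+$ of Theorem 2, with network (b) or (a), respectively. Let $\mathcal V_i$ be the space of vectors supported on agents $0,\dots,i$ of that instance. Then $\nabla\mathcal J^+(\mathcal V_i)\subseteq\mathcal V_i$ and $\mathcal A_i\mathcal V_{i-1}\subseteq\mathcal V_i$. By (29), all vectors available after $n$ rounds lie in $\mathcal I\mathcal V_n$. The embedding multiplies both the squared error and $R^2$ by $|\Gamma|$, so (28) gives the same lower bound as in Theorem 2. ∎

## 6. Conclusion

For smooth and strongly convex risks, we have determined the minimax rate of subspace constrained learning over time-varying or directed networks satisfying Assumption 1. It equals $(r+\lambda)/(1+r\lambda)$, where $r$ is the Peaceman–Rachford rate for exact projections [17] and $\lambda$ is the contraction factor of the network. One exchanged vector and at most four local updates per round attain it. Neither larger messages nor more local computation improve it in the worst case.

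Three questions remain open. We have not determined the smallest sufficient $E$ for all pairs $(\kappa,\lambda)$. For consensus, our lower bound does not cover methods with agent-dependent coefficients. Finally, the noise term in Theorem 1 establishes stability, but we do not claim that it matches the centralized mean-squared deviation studied in [1].

## References

[1] S. Wadehra, R. Nassif and S. Vlaski, "Exact subspace diffusion for decentralized multitask learning," arXiv preprint, April 2023.

[2] R. Nassif, S. Vlaski and A. H. Sayed, "Adaptation and learning over networks under subspace constraints—Part I: Stability analysis," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] P. Di Lorenzo, S. Barbarossa and S. Sardellitti, "Distributed signal processing and optimization based on in-network subspace projections," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] K. Yuan, B. Ying, X. Zhao and A. H. Sayed, "Exact diffusion for distributed optimization and learning—Part I: Algorithm development," *IEEE Trans. Signal Process.*, vol. 67, 2019.

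[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *Proc. ICML*, 2020.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

[7] A. Salim, L. Condat, D. Kovalev and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," *Proc. AISTATS*, 2022.

[8] S. Zhang, W. Wu, Z. Li, J. Chen and T. T. Georgiou, "Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis," *IEEE Trans. Automat. Control*, vol. 69, 2024.

[9] I. K. Ozaslan, W. Wu, J. Chen, T. T. Georgiou and M. R. Jovanović, "Automated algorithm design for convex optimization problems with linear equality constraints," arXiv:2509.20746.

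[10] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[11] A. Sundararajan, B. Van Scoy and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[12] Q. Tian, L. Chai and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[13] D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *Proc. NeurIPS*, 2021.

[14] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[15] B. Van Scoy, R. A. Freeman and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, 2018.

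[16] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, 2022; arXiv:2101.09740.

[17] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[18] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[20] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[21] R. Brown et al., "On local computation for optimization in multi-agent systems," arXiv:2002.12313.

[22] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," *IEEE Trans. Automat. Control*, vol. 68, 2023.
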